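# The Price of Cautious Monotonicity in Case-Based Reasoning and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is cautiously monotonic if adding its own predictions to its dataset never changes it. Paulino-Passos and Toni showed that abstract argumentation for case-based reasoning (AA-CBR) lacks this property, and gave a variant that has it. We ask what the property costs in accuracy, whichever way it is obtained. First, we give noise-free distributions over $d$ features on which AA-CBR reaches expected error 0.001 with a constant number of cases, while any cautiously monotonic classifier, even a randomised one, needs $\Omega(d)$ cases to get below $1/40$ on all of them. Second, we prove that the property can make learning impossible. A class of partial concepts on a countable domain is learnable with expected error $2/(n+1)$ from $n$ cases, yet every deterministic cautiously monotonic classifier has worst-case error at least $1/4$ on it, for every $n$. The same holds for a class of total concepts with infinitely many outcomes. Third, we give a general repair for binary outcomes, finitely many Boolean features and datasets that record repetitions. Every learner with a distribution-free guarantee on its expected error, with or without noise, can be made deterministic and cautiously monotonic, with polynomial overhead and an arbitrarily small loss in the guarantee.

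## 1 Introduction

*Cautious monotonicity* requires that adopting a conclusion as a premise loses no other conclusion. It is one of the basic postulates of non-monotonic reasoning (Gabbay 1985; Kraus, Lehmann, and Magidor 1990; Makinson 1994). Paulino-Passos and Toni (2020; 2021) applied it to classifiers, reading the dataset as premises and the predictions as conclusions. In a legal setting, it says that deciding a case exactly as the case law predicts does not change the law.

Their object of study was AA-CBR (Čyras, Satoh, and Toni 2016; Cocarascu et al. 2020), which classifies a new case by means of an argumentation framework built from past cases. They showed that AA-CBR violates the postulate, and defined a variant, cAA-CBR, that satisfies it. They left open how the two compare in learnability and in performance under noise.

In this paper we study the question behind that comparison: *can whatever is learnable be learned in a cautiously monotonic way?* In the most familiar setting it can, since minimising training errors over a fixed class, with ties broken in a fixed order, is cautiously monotonic. However, case-based methods build their hypotheses out of the cases themselves, and efficient learners often cannot afford to minimise training errors.

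We make three contributions.

1. No cautiously monotonic classifier, cAA-CBR included, matches the accuracy of AA-CBR. On a family of noise-free distributions over $d$ features, the number of cases required rises from a constant to $\Omega(d)$, even with randomisation (Theorem 4).
2. Some classes that are learnable under every distribution are not learnable by any deterministic cautiously monotonic classifier (Theorem 7). The classes have a countably infinite domain, and either partial concepts or infinitely many outcomes.
3. Over $d$ Boolean features, with binary outcomes and repetitions recorded, one transformation repairs every learner whose guarantee is distribution-free. The overhead in time and in cases is polynomial, and the guarantee may allow noise (Theorem 10).

The two lower bounds use nothing but consistency and cautious monotonicity. They apply to any inference relation with these properties, whatever its computational resources. The table summarises the number of cases needed to come within $\varepsilon$ of the guarantee of a learner that uses $m$ cases.

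| Guarantee of the learner | Randomised repair | Deterministic repair |
|---|---|---|
| For particular distributions | can be $\Omega(d)$ for constant $m,\varepsilon$ | can be $\Omega(d)$ for constant $m,\varepsilon$ |
| Distribution-free | $O((m/\varepsilon)^7)$, whatever $d$ is | polynomial, with no bound independent of $d$ |

The probabilistic analysis of the repair is in the appendix. All other proofs are in the main text.

## 2 Motivating illustration

We first describe informally the idea behind the lower bounds, and then the idea behind the repair.

**Example 1 (Merging case law).** Two jurisdictions share their older cases, and each has some recent cases of its own. Taken together, the recent cases of the first imply that a pending defendant is guilty. Those of the second imply that she is not. Suppose that each recent case, taken alone, looks routine from the other jurisdiction: it was decided as that jurisdiction would predict. A cautiously monotonic reasoner can then import the foreign cases one at a time without losing a conclusion. Both jurisdictions arrive at the same casebase with opposite verdicts, which is impossible. So the reasoner must fail to predict some routine-looking cases. If such cases are common, it is inaccurate.

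**Example 2 (Protecting a sample).** Suppose we pick a small set of characterisations and predict "not guilty" on them, unless a conviction is on record. Adding our own predictions can then never put a new characterisation from this set on the list of convictions. Likewise, a second set can protect a list of acquittals. Any learner trained on these two lists alone is unaffected by self-training, and we lose accuracy only on the two sets. The difficulty is to make the sets both small and representative when the distribution is unknown.

## 3 Preliminaries

**Non-monotonicity properties.** Let $X$ be a countable set of *characterisations*. Unless stated otherwise, the set of *outcomes* is $Y=\{0,1\}$. An *example*, or *case*, is an element of $X\times Y$. A *dataset* is a finite multiset of examples, and $+$ denotes multiset union.

A relation $\vdash$ between datasets and examples is

- *consistent* if $D\vdash(x,y)$ and $D\vdash(x,y')$ imply $y=y'$;
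- *cautiously monotonic* if $D\vdash e$ and $D\vdash e'$ imply $D+e\vdash e'$.

A *cautious reasoner* is a relation with both properties. It may abstain on some characterisations. A *randomised* cautious reasoner is one drawn at random, independently of the data.

A classifier $C$ defines a consistent relation by $D\vdash(x,y)$ iff $C(D,x)=y$. This relation is cautiously monotonic iff adding a predicted example changes no prediction. It then also satisfies cut, cumulativity and rational monotonicity (Paulino-Passos and Toni 2021, Section 5).

Paulino-Passos and Toni take datasets to be sets. A cautious reasoner on sets extends to multisets by ignoring repetitions, so our lower bounds cover their setting. Our repair does use repetitions. Under noise this is unavoidable, since on a finite domain the set of examples seen may eventually be all of $X\times Y$.

The next lemma formalises Example 1. It is a form of the familiar reciprocity property (Makinson 1994).

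**Lemma 3.** *Let $\vdash$ be a cautious reasoner, $D=D_0+D_1$ and $D'=D_0+D_2$. Suppose that $D\vdash e$ for all $e\in D_2$ and $D'\vdash e$ for all $e\in D_1$. If $D\vdash(x,y)$ and $D'\vdash(x,y')$, then $y=y'$.*

*Proof.* Add the members of $D_2$ to $D$ one at a time. No step loses a conclusion, so $D_0+D_1+D_2\vdash(x,y)$. By symmetry the same dataset yields $(x,y')$. ∎

**Accuracy.** For a distribution $P$ on $X\times Y$, the *error* of $\vdash$ on $D$ is $P\{e: D\nvdash e\}$. Its expectation, when $D$ consists of $n$ independent draws from $P$, is $\mathrm{risk}_n(\vdash,P)$. For randomised reasoners and learners we also average over their randomness. We call $P$ *noise-free* if the characterisation determines the outcome.

**AA-CBR.** We use the original version (Čyras, Satoh, and Toni 2016), in which characterisations are sets of features. The arguments are the distinct past cases, the default $(\varnothing,0)$ and the new case. An argument $(x,y)$ attacks $(x',y')$ iff $y\ne y'$, $x\supseteq x'$, and no argument $(x'',y)$ has $x\supsetneq x''\supsetneq x'$. The new case attacks the *irrelevant* past cases, namely those whose characterisation is not contained in its own. The prediction is $0$ iff the default is in the grounded extension (Dung 1995).

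Our frameworks will be acyclic, so an argument is in the grounded extension ("in") iff none of its attackers is. Irrelevant cases are out and may be ignored. We also use a consequence of the nearest-case theorem (Paulino-Passos and Toni 2021, appendix): if no two arguments share a characterisation while differing in outcome, then AA-CBR predicts the recorded outcome for every past case.

## 4 Cautious monotonicity and the accuracy of AA-CBR

Our first result shows that AA-CBR can draw accuracy from its violation of the postulate.

**Theorem 4.** *For every $M\ge1$ there is a finite family $\mathcal P_M$ of noise-free distributions over $d=3M+9$ features such that:*

1. *for every $P\in\mathcal P_M$ and every $n$,*
$$\mathrm{risk}_n(\text{AA-CBR},P)\le 13e^{-n/117}+\tbinom{n+2}{2}2^{-M};$$
2. *for every cautious reasoner $\vdash$, possibly randomised, and every $n\le M/10$, some $P\in\mathcal P_M$ has $\mathrm{risk}_n(\vdash,P)\ge 1/40$.*

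In particular, for every $M\ge31$, AA-CBR has risk below $0.001$ with 1200 cases.

*Proof.* **The distributions.** Write $[M]=\{1,\dots,M\}$ and let
$$K=\{a,b,c,z,g,l_1,l_2\}\cup([M]\times\{0,1\}).$$
The features are the elements of $K$, two further features $r_1,r_2$, and the elements of $[M]$. A *tag* is the graph of a function $[M]\to\{0,1\}$. No tag contains another. For $s\in[M]$, the *query* $q_s$ is the set of all features except $s$. There are six *fixed cases*:
$$(\{a\},1),\quad(\{c\},1),\quad(\{a,b\},0),\quad(\{c,z\},0),\quad G=(\{a,b,c,z,g\},1),\quad F=(K,0).$$
The first four are the casebase of Paulino-Passos and Toni's counterexample to cautious monotonicity.

A *doctrine* $\Gamma$ consists of a tag $\theta$, outcomes $y\in\{0,1\}^M$ and sets $R_{ij}\subseteq[M]$ for $i,j\in\{1,2\}$, generated as follows. Choose $\theta$ and $y$ uniformly and independently. Then, independently for each $s$:

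- if $y_s=1$, for each $i$ put $s$ into exactly one of $R_{i1},R_{i2}$, chosen uniformly;
- if $y_s=0$, choose $i$ uniformly and put $s$ into $R_{i1}$ and $R_{i2}$ only.

The seven *pieces* of $\Gamma$ are
$$\alpha=(\{a,b,c\}\cup\theta,\,1),\qquad \beta_i=(\{a,b,c,z,l_i\}\cup\theta,\,0),$$
$$\gamma_{ij}=(\{a,b,c,z,g,l_i,r_j\}\cup\theta\cup R_{ij},\,1).$$
Given $y$, each $R_{ij}$ is a uniform subset of $[M]$. Hence *each single piece is independent of $y$*. Let $J_1,\dots,J_7$ be the distributions of the seven pieces of a random doctrine.

Let $P_\Gamma$ be the equal mixture of nine components:

- the uniform distribution on the 13 cases that are fixed or pieces of $\Gamma$;
- the uniform distribution on $\{(q_s,y_s):s\in[M]\}$;
- the distributions $J_1,\dots,J_7$, whose draws we call *decoys*.

Let $\mathcal P_M$ consist of all the $P_\Gamma$. They are noise-free.

**Part 1.** Draw $D$ and a test case. Except with the stated probability, $D$ contains all 13 cases of the first component, and the tags of the decoys drawn differ from each other and from $\theta$. We show that the prediction is then correct. This is clear if the test case is in $D$, so assume that it is not. All queries in $D$ are then irrelevant.

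Suppose the test case is a decoy. Only fixed cases can be relevant to it.

- For an $\alpha$-decoy, $\{c\}$ is in, so the prediction is $1$.
- For a $\beta$-decoy, exactly the first four fixed cases are relevant. Both $\{a\}$ and $\{c\}$ are out, so the prediction is $0$.
- For a $\gamma$-decoy, $G$ is also relevant and attacks $\{a,b\}$. So $\{a\}$ is in and the prediction is $1$.

Now suppose the test case is $(q_s,y_s)$. Leaving out the queries and the new case, the attackers are as follows.

| Argument | Attackers |
|---|---|
| default | $\{a\}$, $\{c\}$ |
| $\{a\}$ | $\{a,b\}$ |
| $\{c\}$ | $\{c,z\}$ |
| $\{a,b\}$ | $G$, $\alpha$, the $\alpha$-decoys |
| $\{c,z\}$ | $G$ |
| $G$, each $\alpha$-decoy | $F$ |
| $\alpha$ | $\beta_1,\beta_2$ |
| $\beta_i$ | $\gamma_{i1},\gamma_{i2}$ |
| $F$, each $\gamma_{ij}$ | none |

All of these are relevant, except for the $\gamma_{ij}$ with $s\in R_{ij}$. Since $F$ is in, $G$ and the $\alpha$-decoys are out, and so is $\{c\}$. Thus the prediction is $1$ iff $\alpha$ is in. This holds iff for each $i$ there is a $j$ with $s\notin R_{ij}$, that is, iff $y_s=1$.

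**Part 2.** Fix $\vdash$. Draw $\Gamma$ at random and then draw $D$ from $P_\Gamma^n$. The *template* of $D$ records the component of each draw. For a draw from the first component it records only which of the 13 cases was taken, and for any other draw it records the example itself. All that the template reveals about $\Gamma$ is $y_s$ for $s$ in the set $I$ of queries drawn.

Let $\Gamma'$, with outcomes $y'$, be a copy of $\Gamma$ that is conditionally independent given the template. Let $D'$ be the dataset with the same template and the pieces of $\Gamma'$. The pairs $(\Gamma,D)$ and $(\Gamma',D')$ are exchangeable. As a single piece is independent of $y'$, the $i$-th piece of $\Gamma'$ still has distribution $J_i$ given $(\Gamma,D)$.

Draw $s\in[M]$ uniformly. Consider the eight statements that $D$ yields each piece of $\Gamma'$ and that $D\vdash(q_s,y_s)$. They test $D$ on eight different components of $P_\Gamma$. Hence their failure probabilities sum to at most $9\,\mathbb E_\Gamma\,\mathrm{risk}_n(\vdash,P_\Gamma)$. The same holds for the eight symmetric statements about $D'$.

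By Lemma 3, one of the sixteen statements fails whenever $y_s\neq y'_s$. This event has probability $1/2$ given $s\notin I$, and $|I|\le n$. Therefore
$$18\,\mathbb E_\Gamma\,\mathrm{risk}_n(\vdash,P_\Gamma)\ \ge\ \tfrac12\left(1-\tfrac nM\right)\ \ge\ \tfrac9{20}.$$
The inequality survives averaging over a random $\vdash$, and some $\Gamma$ attains at least the average. ∎

The linear order is the right one. The distributions in $\mathcal P_M$ are labelled by just $2^M$ functions, one for each $y$. Selecting the first of them with the fewest training errors is cautiously monotonic, and reaches any fixed positive error with $O(M)$ cases.

## 5 A class that no cautious reasoner learns

Theorem 4 relies on particular frequencies for the cases, and enough cases overcome it. We now give a problem that is learnable under every distribution, and on which no number of cases helps a deterministic cautious reasoner.

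**Definition 5.** A *structure* is a set with a linear order $\prec$ and two relations $S_0,S_1$ on triples of distinct elements. If $S_y(z,z',x)$, we say that $z$ and $z'$ *settle* $x$ with outcome $y$. A finite partial function $U$ from a structure to $Y$, viewed as a set of examples, is *principled* if:

1. whenever $z,z',x\in\mathrm{dom}\,U$ and $S_y(z,z',x)$, we have $U(x)=y$;
2. among any three elements of $\mathrm{dom}\,U$, one is settled by the other two.

In this section $X$ is the disjoint union of one finite structure of each isomorphism type, placed one after another. It is countable. Substructures are always induced, and isomorphisms preserve $\prec$. We use the structural Ramsey theorem.

**Theorem 6** (Nešetřil and Rödl 1977; Abramson and Harrington 1978). *For all finite structures $\mathbf A,\mathbf B$ and every $r\geq1$ there is a finite structure $\mathbf C$ with the following property. However the copies of $\mathbf A$ in $\mathbf C$ are coloured with $r$ colours, there is a copy of $\mathbf B$ in $\mathbf C$ in which all copies of $\mathbf A$ have the same colour.*

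**Theorem 7.**

1. *There is a deterministic classifier $C_0$ with $\mathrm{risk}_n(C_0,P)\le 2/(n+1)$ for every $n$ and every distribution $P$ supported on a principled set.*
2. *For every deterministic cautious reasoner, every $n$ and every $\delta>0$, there is a principled set $U$ with the following property. Under the uniform distribution on $U$, the reasoner has error at least $1/4-\delta$ on every dataset of at most $n$ examples from $U$.*

*Proof.* **Part 1.** If $x$ occurs in $D$, let $C_0(D,x)$ be the least outcome recorded for it. Otherwise let $C_0(D,x)=1$ iff two characterisations in $D$ settle $x$ with outcome $1$.

Take any $n+1$ examples from a principled set, and predict each from the others. By condition 1, an example can be mispredicted only if it occurs once and no two of the others settle it. By condition 2, at most two examples are of this kind. The bound follows because the $n$ training draws and the test draw are exchangeable.

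**Part 2.** Choose an integer $k>n/(4\delta)$.

*Making the reasoner invariant.* Colour each finite substructure $\mathbf A$ of $X$ by the set of pairs $(D,e)$ over $\mathbf A$ with $|D|\le n$ and $D\vdash e$, naming the elements of $\mathbf A$ by their rank in $\prec$. The number of colours for each isomorphism type is bounded in terms of $n$ and $|\mathbf A|$.

Let $\mathbf B$ be a finite structure containing a copy of every structure with at most $8k+1$ elements. Iterating Theorem 6 over the isomorphism types of substructures of $\mathbf B$ gives a finite $\mathbf C$, which occurs in $X$. It contains a copy of $\mathbf B$ in which isomorphic substructures have the same colour. We work inside this copy, where
$$\text{isomorphisms between substructures preserve }\vdash\text{ on datasets of size at most }n.\tag{1}$$

*The hard set.* Take points numbered $1,\dots,4k$, in $k$ consecutive blocks of four. Give each point $i$ a side, left or right, and an outcome $y_i$, so that every block contains all four combinations. For $i<j$, put $i\prec j$ if $i$ is a left point, and $j\prec i$ otherwise. So $\prec$ lists the left points in increasing order and then the right points in decreasing order. Let $S_y(j,j',i)$ hold iff $j\neq j'$, both exceed $i$, and $y=y_i$.

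Take a copy of this *chain* in $\mathbf B$ and let $U=\{(i,y_i):i\le 4k\}$. This set is principled.

Let $D$ consist of at most $n$ examples from $U$. At least $k-n$ blocks contain no point of $D$. We claim that each of them contains an example that $D$ does not yield. The error is then at least $(k-n)/(4k)\ge1/4-\delta$, as required.

*Proof of the claim.* Suppose that $D$ yields all four examples of such a block. Let $V$ be the set of points of $D$ numbered before the block, and $W$ the set of those numbered after it. We build a new structure from $V$, two copies $W^L,W^R$ of $W$, and one further point $*$. Copies inherit their outcomes. The order is
$$\text{left points of }V\ \prec\ W^L\ \prec\ *\ \prec\ W^R\ \prec\ \text{right points of }V,$$
with the original order inside each part. The relations are exactly the following.

- A point $i\in V$ is settled, with outcome $y_i$, by any two points each of which is outside $V$ or has a larger number in $V$.
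- Inside each copy of $W$, the relations are those of $W$.
- Any two points of one copy settle each point of the other copy, with that point's outcome.
- Any two points of $W^L$ settle $*$ with outcome $0$. Any two points of $W^R$ settle $*$ with outcome $1$.

This structure has at most $8k+1$ elements, so we may take it inside $\mathbf B$. Let $D^L$ and $D^R$ be the copies of $D$ on $V\cup W^L$ and on $V\cup W^R$.

Let $(x,y)$ be either a point of $W^R$ with its outcome, or $(*,0)$. Let $p$ be the right point of the block with outcome $y$. The natural map from $V\cup W\cup\{p\}$ to $V\cup W^L\cup\{x\}$ is an isomorphism. Indeed, in both structures:

- the extra point comes immediately after $W$ or its copy;
- in a triple meeting $V$, the point settled is its lowest-numbered point in $V$;
- in a triple of two points from $W$ or its copy and the extra point, the extra point is settled, with outcome $y$.

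Since $D\vdash(p,y)$, (1) gives $D^L\vdash(x,y)$. Thus $D^L$ yields $(*,0)$ and every example on $W^R$. In the same way, using the left points of the block, $D^R$ yields $(*,1)$ and every example on $W^L$. This contradicts Lemma 3. ∎

Partial concepts can be traded for more outcomes, by a device of Pabbaraju (2024).

**Corollary 8.** *There is a countable class of total functions on $X$, with countably many outcomes, that is learnable without noise with risk $2/(n+1)$ under every distribution, and on which every deterministic cautious reasoner has worst-case risk at least $1/4$ for every $n$.*

*Proof.* Extend each principled $U$ to a total function by giving all points outside its domain a new outcome that names $U$. If such an outcome is in the dataset, predict with the function it names, and otherwise use $C_0$. Again at most two of any $n+1$ examples are mispredicted from the others. For the lower bound, restrict the reasoner to the outcomes $0$ and $1$ and let $\delta\to0$ in Theorem 7. ∎

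## 6 A cumulative version of any distribution-free learner

From now on $X=\{0,1\}^d$, the sets of $d$ features, ordered lexicographically. A *learner* $A$ maps a sequence of $m\ge1$ examples and $\rho\geq 0$ random bits to a hypothesis $h:X\to Y$.

**Definition 9.** Let $P$ have marginal $\mu$ on $X$. A *reweighting* of $P$ is a distribution whose marginal is supported within the support of $\mu$, and which has the same conditional probabilities of outcomes as $P$. A function $\varphi:X\to[0,2]$ is a *distribution-free guarantee* for $A$ at $P$ if $\mathrm{risk}_m(A,Q)\le\mathbb E_Q\,\varphi(x)$ for every reweighting $Q$ of $P$.

**Theorem 10.** *For every learner $A$ and $\varepsilon\in(0,1)$ there are a deterministic cautiously monotonic classifier $C^*$ on multisets and a number $n_0=\mathrm{poly}(m,d,\rho,1/\varepsilon)$ such that*
$$\mathrm{risk}_n(C^*,P)\le \mathbb E_P\,\varphi(x)+\varepsilon$$
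*for all $n\ge n_0$, all $P$, and all distribution-free guarantees $\varphi$ for $A$ at $P$. A prediction takes at most one run of $A$, one evaluation of its hypothesis, and further time $\mathrm{poly}(n,m,d,\rho,1/\varepsilon)$. For a randomised cautiously monotonic classifier, $n_0=O((m/\varepsilon)^7)$ suffices.*

We give the construction here and analyse its risk in the appendix. Let $t\ge\max(m,2)$ be a power of two, of order $m/\varepsilon$, and let $T=t^3$. Logarithms are binary. Write $N_y(x)$ for the multiplicity of $(x,y)$ in the dataset, and $N(x)=N_0(x)+N_1(x)$.

**A seeded classifier.** The *weight* of an example is
$$w(x,y)=\left\lfloor \frac{T\,N_y(x)}{\max(T,N(x))}\right\rfloor .$$
Adding $(x,y)$ cannot decrease $w(x,y)$, and adding $(x,1-y)$ cannot increase it.

A *trial of level $j$* is an affine map over $\mathbb F_2$ from $X$ to $\{0,1\}^j\times Y\times[T]$, where $[T]$ is identified with $\{0,1\}^{\log T}$. The values of a uniformly random trial are uniform and pairwise independent. A *seed* $\sigma$ consists of $\rho$ bits for $A$ and a list of trials. The list has $t^2$ trials of each level
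$$4\log t+d,\quad 4\log t+d-1,\quad\dots,\quad 4\log t,$$
in this order. A seed therefore has $\rho+\mathrm{poly}(d,t)$ bits.

> **Algorithm 1: the classifier $B_\sigma$.**
>
> 1. A trial *claims* $x$ if its value at $x$ has the form $(0^j,y,u)$. The first trial to claim $x$ *owns* it. The owner *reports* $(x,y)$ if $w(x,y)\ge u$.
> 2. A trial *succeeds* if it reports exactly one example. The *digest* is the sequence of reports of the first $m$ successful trials. Let $h$ be the output of $A$ on the digest. If fewer than $m$ trials succeed, let $h\equiv0$.
> 3. If $x$ is owned, with value $(0^j,y,u)$, predict $y$ if $(x,y)$ is reported and $1-y$ otherwise.
> 4. If $x$ is not owned, predict $1-h(x)$ if $N_{1-h(x)}(x)-N_{h(x)}(x)>t^2$, and $h(x)$ otherwise.

Only examples in the dataset can be reported, so all reports can be found in polynomial time.

**Removing the seed.** We obtain the seed from a part of the dataset that self-training cannot alter. We use the following extractor. Throughout, distance between distributions means total variation distance.

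**Theorem 11** (Li 2015, Theorem 1.5). *For $k\ge\log^{12}L$ there is a polynomial-time computable function $\mathrm{Ext}:(\{0,1\}^L)^3\to\{0,1\}^{\lfloor0.9k\rfloor}$ with the following property. If its three inputs are independent and none takes any value with probability above $2^{-k}$, then its output is within $2^{-k^{\Omega(1)}}$ of uniform.*

Take $L=k(d+\log T)$. Choose $k=\mathrm{poly}(d,t,\rho)$ so that the theorem applies, the output is at least as long as a seed, the distance is at most $1/t$, and $k$ exceeds a large constant times $d+\log t$.

> **Algorithm 2: the classifier $C^*$.**
>
> 1. Call $x$ *scarce* if $1\le N_1(x)\le T$.
> 2. If there are at least $3k$ scarce points, let $\tau$ be the $3k$-th. The *record* lists the pairs $(x,N_1(x))$ for the first $3k$ scarce points, in three consecutive blocks of $k$. Apply $\mathrm{Ext}$ to the blocks and truncate the result to a seed $\sigma$. Otherwise there is no record, and $\tau$ is the last element of $X$.
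> 3. For $x\le\tau$, predict $1$ iff $N_1(x)>\max(T,N_0(x))$.
> 4. For $x>\tau$, predict $B_\sigma(D_{>\tau},x)$, where $D_{>\tau}$ consists of the examples with characterisation after $\tau$.

**Lemma 12.** *Every $B_\sigma$ is cautiously monotonic, and so is $C^*$.*

*Proof.* Add to the dataset the example predicted at $x$. Only the counts at $x$ change.

Consider $B_\sigma$. Ownership depends only on $\sigma$. If $x$ is owned and $(x,y)$ is reported, we added $(x,y)$, so it remains reported. If it is not reported, we added $(x,1-y)$, so it remains unreported. If $x$ is not owned, its counts affect no report. In every case the reports, and hence $h$, are unchanged. In step 4, the added example preserves the truth value of the inequality at $x$. So no prediction changes.

Consider $C^*$. If $x>\tau$, then $\tau$ and $\sigma$ are unchanged and the previous paragraph applies. If $x\le\tau$, we either added $(x,0)$, or added $(x,1)$ when $N_1(x)>T$ already. Neither affects the record, $\tau$ or $D_{>\tau}$, and the prediction at $x$ persists. ∎

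**Noise.** The construction makes no assumption on how outcomes are generated. This has the following consequence.

**Corollary 13.** *Consider a class of Boolean functions on $\{0,1\}^d$ in any of these models: no noise, random classification noise of a given rate, Massart noise with a given bound, or arbitrary (agnostic) noise. Suppose that, for each $\varepsilon$, some learner running in time $\mathrm{poly}(d,1/\varepsilon)$ has risk at most $\varepsilon$ above the best error in the class, for every distribution of the model. Then the same is achieved by deterministic cautiously monotonic classifiers on multisets.*

*Proof.* Each model is closed under reweighting. Run the learner with accuracy $\varepsilon/2$, and let $f$ be best in the class for $P$. Then $\varphi(x)=P(y\ne f(x)\mid x)+\varepsilon/2$ is a distribution-free guarantee. Apply Theorem 10 with $\varepsilon/2$. ∎

**The restrictions are needed.** The deterministic $n_0$ in Theorem 10 cannot be independent of $d$. For given $n$ and $\delta$, the proof of Theorem 7 uses only the finite structure $\mathbf C$, which does not depend on the reasoner and can be encoded in some $\{0,1\}^d$. There $C_0$, with $m=20$, has the guarantee $\varphi\equiv2/21$. A bound independent of $d$ would give risk at most $2/21+1/10<1/5$ at some fixed $n$. This contradicts Theorem 7 with $\delta=1/20$.

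Similarly, Theorem 4 shows that the randomised bound fails for guarantees that concern only particular distributions.

## 7 Related work and discussion

The closest work is that of Paulino-Passos and Toni (2020; 2021). We take from it the view of classifiers as inference relations and the four cases on which Theorem 4 is built. The idea of training the original classifier on a protected part of the dataset is also theirs. They select that part by surprise and sufficiency, for AA-CBR, and do not give an accuracy guarantee.

Related invariance conditions appear elsewhere. Angluin (1980) showed that conservativeness restricts computable identification in the limit, whereas our lower bounds are statistical and do not depend on computability. The locality axiom of violator spaces (Gärtner et al. 2008) is a form of cumulativity. Stable compression schemes (Bousquet et al. 2020) are unaffected by *deleting* unused examples. That property is not the obstacle in Theorem 7: on its chains, keeping the two highest-numbered points is a stable compression scheme.

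Larsen, Pabbaraju, and Shetty (2026) let an adversary add examples carrying their true outcomes, while here the added examples carry predicted outcomes. Bousquet et al. (2022) give a general transformation for a different kind of monotonicity, namely that risk does not increase with the sample size.

Other learning principles are known to fail beyond total binary classes. Examples are proper learning (Daniely and Shalev-Shwartz 2014), empirical risk minimisation for partial concepts (Alon et al. 2021) and local regularisation (Hou 2026). Those results restrict the form of the learner or of its hypotheses. Theorem 7 restricts only how conclusions change when a conclusion is added to the data.

Several of our tools are borrowed. Making a learner homogeneous by Ramsey theory follows Alon et al. (2019); see Bourneuf, Kiladjian, and Thomassé (2026) for Ramsey arguments about partial concepts. The leave-one-out argument is that of Haussler, Littlestone, and Warmuth (1994). The trials use the isolation technique of Valiant and Vazirani (1986), and Lemma 15 uses the compression argument of Littlestone and Warmuth (1986). Taking a learner's random bits from its examples goes back to Haussler et al. (1991). Obtaining independent blocks by conditioning on their boundaries is as in Kamp et al. (2006).

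Our repair has limitations. Its polynomial overhead is large, and it needs $\varepsilon$ in advance. It does not preserve the form of the learner's hypotheses or their explanations. Unlike cAA-CBR, it may also overrule a past case in a noise-free dataset.

## 8 Conclusion

We have shown that cautious monotonicity restricts learning. No classifier satisfying it retains the accuracy of AA-CBR in general. On infinite domains, some learnable partial and multiclass classes are out of reach of every deterministic reasoner satisfying it. For distribution-free learning of binary outcomes over finitely many features, with repetitions recorded, it can always be obtained at polynomial cost, in the presence of noise as well.

Two questions remain open. One is the exact growth with $d$ of the deterministic overhead, which we have shown to be unbounded and at most polynomial. The other is whether an efficient deterministic repair can also follow every precedent in a noise-free casebase.

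## Appendix A. Proof of Theorem 10

Fix $P$, with marginal $\mu$, and a distribution-free guarantee $\varphi$. Let $D$ consist of $n$ independent draws, with characterisations $x_1,\dots,x_n$. All implied constants are absolute.

For $x$ in the support of $\mu$, let $\ell(x,y)$ be the conditional probability that the outcome at $x$ is not $y$, and let $\ell^*(x)=\min_y\ell(x,y)$. Applying Definition 9 to the reweighting concentrated on $x$ gives $\varphi(x)\ge\ell^*(x)$. Define
$$\xi(x)=\big|N_1(x)-N_0(x)-N(x)\,(\ell(x,0)-\ell(x,1))\big|.$$
Given $x_1,\dots,x_n$, the outcomes are independent, so
$$\mathbb E[\xi(x)^2\mid x_1,\dots,x_n]\le N(x).\tag{2}$$

### A.1 The digest is almost an independent sample

Let $\widetilde W=\sum_x\min(N(x),T)$ and $\nu(x)=\min(N(x),T)/\widetilde W$. Let $Q$ be the reweighting of $P$ with marginal $\nu$. All three depend only on $x_1,\dots,x_n$.

**Lemma 14.** *Condition on $x_1,\dots,x_n$ and suppose that $\widetilde W\ge2t^6$. For a uniform seed, the distribution of the digest is within $11m/t$ of $Q^m$, where an incomplete digest counts as a separate value.*

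*Proof.* First fix the outcomes in $D$ as well. Let $\tilde w$ denote the weights before rounding, which sum to $\widetilde W$, and let $W=\sum w$. Rounding affects only points with $N(x)>T$, where it lowers the total weight $T$ by at most $1$. Hence $W\ge(1-1/T)\widetilde W\ge t^6$, and $w/W$ is within $1/T$ of $\tilde w/\widetilde W$.

For the moment, let every trial act as the owner of all the points it claims. The trials are then independent. One of level $j$ reports $(x,y)$ with probability $p(x,y)=w(x,y)/(2^{j+1}T)$. Its expected number of reports is $\lambda_j=W/(2^{j+1}T)$. By pairwise independence, $(x,y)$ is its only report with probability between $(1-\lambda_j)p(x,y)$ and $p(x,y)$. So the trial succeeds with probability at least $\lambda_j(1-\lambda_j)$. Given success, the distribution of its report is within $\lambda_j$ of $w/W$.

Since $t^6\le W\le T2^d$, we have $\lambda_j\le1/(2t^4)$ at the first level and $\lambda_j\ge1/(2t)$ at the last. As $\lambda_j$ doubles from one level to the next, some level $j^*$ has $1/(2t)\le\lambda_{j^*}\le1/t$.

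Trials of level $j^*$ succeed with probability at least $1/(4t)$, so the expected number needed for $m$ successes is at most $4tm$. By Markov's inequality, the digest is complete by the end of that level except with probability $4m/t$. Given which trials succeed, their reports are independent. Up to level $j^*$, each is within $1/t$ of $w/W$.

Now restore ownership. The expected number of reports up to level $j^*$ is at most $2t$. Any given point is claimed by one of the other trials with probability at most $2/t^2$, independently of the reporting trial. So ownership suppresses one of these reports with probability at most $4/t$.

Altogether, the digest is within $4m/t+4/t+m/t+m/T\le10m/t$ of $m$ independent draws from $\tilde w/\widetilde W$. Such a draw picks $x$ from $\nu$ and takes the outcome of a uniformly chosen occurrence of $x$ in $D$.

Finally, average over the outcomes in $D$. The resulting distribution agrees with $Q^m$ on sequences with distinct characterisations. A repetition has probability at most $m^2T/\widetilde W\le1/t$. ∎

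### A.2 The risk with a uniform seed

**Lemma 15.** *If $n\ge t^7$ and $\sigma$ is uniform, then $\mathbb E_\sigma\,\mathrm{risk}_n(B_\sigma,P)\le\mathbb E_\mu\varphi+O(m/t)$.*

*Proof.* Call $x$ *heavy* if $n\mu(x)>T/2$, and *light* otherwise. For a hypothesis $h$, define
$$\psi_h(x)=\begin{cases}\ell(x,h(x))-\varphi(x)&\text{if $x$ is light,}\\ \ell^*(x)-\varphi(x)&\text{if $x$ is heavy.}\end{cases}$$
Its values lie in $[-2,1]$. Below, $h$ is the hypothesis computed by Algorithm 1.

*Step 1: the risk is at most $\mathbb E_\mu\varphi+\mathbb E[\mathbb E_\mu\psi_h]+O(1/t)$.* Fix $x$ and write $N=N(x)$. Except with probability $O(1/t)$, all of the following hold:

- $x$ is not owned;
- $\xi(x)\le\max(T,N)/t$;
- $N\le T$ if $x$ is light, and $N\ge T/4$ if $x$ is heavy.

Indeed, $x$ is claimed with probability at most $2/t^2$. The other two statements follow from Chebyshev's inequality, using (2) and the binomial distribution of $N$.

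Assume all three, and let $\Delta=\ell(x,h(x))-\ell(x,1-h(x))$. Then
$$|N_{1-h(x)}(x)-N_{h(x)}(x)-N\Delta|=\xi(x).$$
If $x$ is light, then $\xi(x)\le t^2$. So step 4 of the algorithm overrules $h$ only if $\Delta>0$, and the loss at $x$ is at most $\ell(x,h(x))$.

If $x$ is heavy, then both $\xi(x)$ and $t^2$ are at most $4N/t$. So overruling implies $\Delta>-4/t$, and not overruling implies $\Delta\le8/t$. The loss at $x$ is then at most $\ell^*(x)+8/t$. Averaging over $x$ completes the step.

*Step 2: $\mathbb E\big[\mathbb E_\mu\psi_h-\frac1n\sum_i\psi_h(x_i)\big]\le O(1/t)$.* Fix the random bits of $A$. Then $h$ is either $0$ or $A((x_{i_1},y_1),\dots,(x_{i_m},y_m))$, for one of $(2n)^m$ choices of indices and outcomes. For each fixed choice, the hypothesis is independent of the remaining $x_i$, of which there are at least $n-m$. Hoeffding's inequality and a union bound give an expected maximum deviation of $O(\sqrt{m\log n/n})$. This is $O(1/t)$, as $m\le t$ and $n\ge t^7$.

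*Step 3: $\mathbb E\big[\frac1n\sum_i\psi_h(x_i)\big]\le O(m/t)$.* For $x$ occurring in $D$, let $f(x)=\ell(x,h(x))-\varphi(x)$ and $\kappa(x)=\min(1,T/N(x))$.

At a heavy point, $\psi_h\le\min(0,f)\le\kappa f$. At a light point with $N(x)\le T$, we have $\psi_h=\kappa f$. By Chebyshev's inequality, a given $x_i$ is light with $N(x_i)>T$ with probability at most $2/T$. It therefore suffices to bound the expectation of
$$\frac1n\sum_i\kappa(x_i)f(x_i)=\frac{\widetilde W}{n}\,\mathbb E_\nu f .$$

Condition on $x_1,\dots,x_n$. If $\widetilde W<2t^6$, this quantity is at most $2/t$. Otherwise, note that $\mathbb E_\nu f$ is the error of $h$ under $Q$ minus $\mathbb E_Q\varphi$. By Lemma 14 and Definition 9, its expectation is at most $11m/t$. Since $\widetilde W\le n$, the step follows.

Adding the three bounds proves the lemma. ∎

### A.3 The record yields an almost uniform seed

**Lemma 16.** *Let $\sigma'$ be a uniform seed independent of $D$, and put $\sigma=\sigma'$ when there is no record. For every $n$, the distributions of $(\tau,D_{>\tau},\sigma)$ and $(\tau,D_{>\tau},\sigma')$ are within $4/t$.*

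*Proof.* Let $H=4tT2^d$. Call an example *rare* if it has the form $(x,1)$ with $nP(x,1)\le H$. Condition on the positions and values of all draws that are not rare. The remaining $n^*$ draws are independent and identically distributed.

By Chebyshev's inequality and a union bound, every non-rare example $(x,1)$ occurs more than $T$ times, except with probability $2^d\cdot4/H\le1/t$. By Markov's inequality, $n^*\le t2^dH$ except with probability $1/t$. Both events are determined by the conditioning, and we assume that they hold. The record is then a function of the rare draws. We may also assume $n^*\ge1$, since otherwise there is no record.

For a block of the record to take a given value, $k$ given rare examples must have given positive multiplicities. Suppose the number of rare draws were Poisson with mean $n^*$. The multiplicities would then be independent Poisson variables, each taking any given positive value with probability at most $1/e$. A Poisson variable with mean $n^*$ equals $n^*$ with probability at least $1/(e\sqrt{n^*})$. Hence a block takes any given value with probability at most $e\sqrt{n^*}\,e^{-k}$.

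When the record exists, let $\tau_1<\tau_2<\tau_3=\tau$ be the last points of its blocks. They cut $X$ into four intervals, of which the first three end at $\tau_1,\tau_2,\tau_3$. Let $Z$ list these points and the number of rare draws in each of the first three intervals. It has at most $V=(2^d(n^*+1))^3$ possible values, and $\log V=O(d+\log t)$.

Given the numbers of rare draws in four fixed intervals, the multisets drawn in them are independent. Fixing $Z$ adds a separate condition on each of the first three: that it contains exactly $k$ scarce points, including its last point. So, given $Z$, the three blocks and $D_{>\tau}$ are mutually independent.

The values of $Z$ with probability below $1/(tV)$ have total probability at most $1/t$. Given any other value, each block takes each of its values with probability at most
$$tV\,e\sqrt{n^*}\,e^{-k}\le2^{-k},$$
by the choice of $k$. By Theorem 11, $\sigma$ is then within $1/t$ of uniform. It is also independent of $D_{>\tau}$, and $\tau$ is fixed. Adding the four terms of size $1/t$ proves the lemma. ∎

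### A.4 Completing the proof

Cautious monotonicity is Lemma 12, and the running time is immediate from the algorithms. Lemma 15 gives the randomised statement, with $n_0=t^7$.

For $C^*$, let $n\ge n_0=\max(t^8,kt^4)$, and let $(x,y)$ be a test draw. We bound the expectation of the loss minus $\varphi(x)$ on three events.

*The event $x>\tau$.* By Lemma 16, replacing $\sigma$ by $\sigma'$ changes the contribution by $O(1/t)$. Whether $\tau$ equals a given point depends only on the examples up to that point. So, given $\tau$ and $n'=|D_{>\tau}|$, the dataset $D_{>\tau}$ is an independent sample from $P$ conditioned on characterisations after $\tau$. This is a reweighting of $P$, and $\varphi$ is a distribution-free guarantee at it. By Lemma 15, the contribution of $n'\ge t^7$ is at most $O(m/t)$.

If $x>\tau$ and $n'<t^7$, then fewer than $t^7$ training draws have $x_i\ge x$. Among any $n+1$ draws, at most $t^7$ have this property relative to the others. By exchangeability, this has probability at most $t^7/(n+1)\le1/t$.

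*The event $x\le\tau$ and $N_1(x)>T$.* Here $C^*$ predicts a majority outcome among $N(x)>T$ occurrences. Its loss exceeds $\ell^*(x)\le\varphi(x)$ by at most $\xi(x)/N(x)$. By (2), the contribution is at most $1/\sqrt T$.

*The event $x\le\tau$ and $N_1(x)\le T$.* Here $C^*$ predicts $0$ and errs only if $y=1$. As $\varphi\ge0$, it suffices to bound the probability of such an error.

Since $n\ge2T$, Stirling's formula shows that a binomial variable with $n$ trials equals $T$ with probability $O(1/\sqrt T)$. This covers $N_1(x)=T$.

Suppose instead that $N_1(x)<T$ and $y=1$. In the sample of all $n+1$ draws, $x$ is then one of the first $3k$ scarce points. At most $3kT$ of the $n+1$ draws have outcome $1$ and such a characterisation. By exchangeability, this has probability at most $3kT/(n+1)\le3/t$.

Altogether, $\mathrm{risk}_n(C^*,P)\le\mathbb E_\mu\varphi+O(m/t)$. Taking $t$ to be the least power of two above a sufficiently large constant times $m/\varepsilon$ proves Theorem 10. ∎
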